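\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Prb}{\mathbf P}
\DeclareMathOperator{\Exp}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}

\begin{document}

\title[The solution set of random iSAT]{The shape of the solution set of random signed SAT with intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solutions of an Interval-$k$-SAT ($k$-iSAT) formula on $n$ variables form a compact subset of $[0,1]^n$. We study its topology for random formulas with $ne^{\theta\sqrt k}$ clauses, where $\theta$ is fixed and $k$ is sufficiently large and at most $\sqrt n$. With high probability, the set is contractible if $\theta<2\sqrt{(\log2)/e}$ and connected if $\theta<2/\sqrt e$. We also bound all its Betti numbers.

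If $k/\log^2n\to\infty$, both constants are sharp, and we determine the exponential growth rate of the Betti number of degree $\lfloor\beta n\rfloor$ for every $\beta\in[0,1)$. For fixed large $k$, we prove the corresponding lower bounds in expectation only.
\end{abstract}

\maketitle

\section{Introduction}

An \emph{interval literal} is a condition $x_v\in I$, where $x_v$ is one of $n$ variables with values in $[0,1]$ and $I\subseteq[0,1]$ is a closed interval. A \emph{$k$-iSAT formula} is a conjunction of $m$ clauses, each a disjunction of $k$ such literals. Its satisfying interpretations form a finite union of boxes $S\subseteq[0,1]^n$, the \emph{solution set}.

The worst-case complexity of this and other signed satisfiability problems was classified by Chepoi et al.~\cite{CCHS}. Ballerstein and Theis~\cite{BT} studied random formulas in which each interval is spanned by two uniform points. Their algorithm solves random 3-iSAT for $m/n\le2.3$. Laus and Theis~\cite{LT} treated one-sided intervals. Both papers are concerned with whether $S$ is empty.

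Since the variables are real, one can also ask what $S$ looks like. Can any solution be moved continuously to any other? Does $S$ have holes, and how many? In the biological models which motivate~\cite{BT}, the variables are activation levels, and the first question asks whether gradual changes lead from every consistent state to every other.

For classical random $k$-SAT, much is known about clusters of solutions~\cite{AR,AC} and about paths starting from typical solutions~\cite{CGG,WYYZ}. There, shattering is known from densities of order $2^k\log k/k$ on. Schnider and Weber~\cite{SW} study the homotopy types of Boolean solution complexes in the worst case. The closest question about a continuous model is that of Kent-Dobias~\cite{KD}, who uses methods from physics to compute the mean Euler characteristic for random polynomial equations on a sphere. We know of no earlier result on the topology of random signed SAT.

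\paragraph{In this paper} we show that, for large $k$, the topology of $S$ is governed by the scale $m/n=e^{\theta\sqrt k}$. For $0\le\beta<1$ let
\begin{equation}\label{eq:kappa}
 \kappa(\beta):=\Bigl(\frac4e\,\sup_{z>0}\frac{z}{(e^z-1)^{1-\beta}}\Bigr)^{1/2},
\end{equation}
and let $b_d$ be the $d$th reduced rational Betti number of $S$. If $\theta$ is fixed, $k\le\sqrt n$ and $k/\log^2n\to\infty$, then Theorems \ref{thm:upper} and~\ref{thm:lower} give
\[
 \frac1n\log\bigl(1+b_{\lfloor\beta n\rfloor}\bigr)\longrightarrow\max\Bigl\{0,\;2\log\frac{\theta}{\kappa(\beta)}\Bigr\}
 \qquad\text{in probability.}
\]
The minimum of $\kappa$ is $\kappa_*:=2\sqrt{(\log2)/e}\approx1.010$, attained at $\beta=1-1/(2\log2)\approx0.279$, and $\kappa(0)=2/\sqrt e\approx1.213$. In this range of $k$ there are thus three phases. For $\theta<\kappa_*$, the set $S$ is contractible. For $\kappa_*<\theta<\kappa(0)$, it is connected but has exponentially many holes, which first appear near degree $0.279n$. For $\theta>\kappa(0)$, it has exponentially many components. All of this happens while the formula is trivial to solve: as $m2^{-k}\to0$, the center of the cube is a solution with high probability.

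The upper bounds, including contractibility and connectivity, also hold for every fixed large $k$. For fixed $k$ we prove the lower bounds only in expectation.

The scale comes from the corners of the cube. A point whose coordinates are at distance about $x$ from $\{0,1\}$ violates a clause with probability about $e^{-2kx}$. For $x\approx\log(m/n)/2k$, it therefore has only $O(n)$ clauses to contend with. A random interval lies in $[0,x]$ with probability $x^2$. So these clauses offer each variable about $kx^2$ endpoints at which it can get stuck on its way to the center. This number is of order one when $\log(m/n)$ is of order $\sqrt k$. The effect needs values at which nearly all literals are false, and Boolean variables with fair signs have no such values.

We use discrete Morse theory~\cite{Fo} for the upper bounds and explicit cycles for the lower bounds, as Kahle~\cite{Ka} does for random clique complexes. Our Morse matching is inspired by Haxell's alternating trees~\cite{Ha} and by Meshulam's deletion argument~\cite{Me}. Counting interpretations whose values are endpoints of intervals is an idea of~\cite{LT}. Letting $k$ grow so that a plain second moment succeeds is an idea of Frieze and Wormald~\cite{FW}.

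\paragraph{The plan is this.} Section~\ref{sec:algo} states the results and describes an algorithm which pairs up the cells outside $S$. Section~\ref{sec:int} collects facts about random intervals. Sections \ref{sec:split} and~\ref{sec:crit} count the unpaired cells. Sections \ref{sec:cycles} and~\ref{sec:plans} construct and count homology classes. We close with open questions, and two computations are left to the appendix.

\paragraph{As for notation,} logarithms are natural, and whp means with probability tending to~1 as $n\to\infty$. Implicit constants never depend on $k$ or $n$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in $n\ge k^2$.

\section{An algorithm for pairing cells}\label{sec:algo}

\subsection{The random model; results}

The formula $C_1\wedge\dots\wedge C_m$ has $km$ \emph{slots}. Each slot independently receives a uniformly random variable and an independent \emph{random interval}, spanned by two independent uniform points of $[0,1]$. Almost surely all endpoints are distinct and lie in $(0,1)$, and we assume this throughout.

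In~\cite{BT} the variables within a clause are distinct. For fixed $k$ and $m=O(n)$, this is our model conditioned on an event of probability bounded away from zero. Hence, for fixed $k$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:three} hold in that model, too.

\begin{theorem}\label{thm:upper}
For all $\theta,\eps>0$ there is a $k_0$ such that, if $k=k(n)$ satisfies $k_0\le k\le\sqrt n$ and $m\le ne^{\theta\sqrt k}$, then the following hold whp.
\begin{enumerate}[(a)]
\item $b_d\le(\theta/\kappa(d/n))^{2n}e^{\eps n}$ for all $0\le d<n$.
\item If $\theta<\kappa_*$, then $S$ is contractible.
\item If $\theta<2/\sqrt e$, then $S$ is non-empty and connected.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $\beta\in[0,1)$, $\theta>\kappa(\beta)$ and $\eps>0$ there are $k_0$ and $K$ with the following properties. Let $k_0\le k\le\sqrt n$, $m=\lfloor ne^{\theta\sqrt k}\rfloor$ and $d=\lfloor\beta n\rfloor$.
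\begin{enumerate}[(a)]
\item $\Exp b_d\ge(\theta/\kappa(\beta))^{2n}e^{-\eps n}$.
\item If $k\ge K\log^2n$, then whp $b_d\ge(\theta/\kappa(\beta))^{2n}e^{-\eps n}$.
\end{enumerate}
\end{theorem}

For $k=3$, the method covers the whole range of the algorithm in~\cite{BT}.

\begin{proposition}\label{prop:three}
If $k=3$ and $m\le2.45n$, then whp $S$ is contractible.
\end{proposition}

\subsection{Description of the algorithm}

For each variable $v$, subdivide $[0,1]$ into vertices and open edges at the endpoints of the intervals of $v$. The products $\sigma=\prod_v\sigma_v$ are the cells of a regular cell decomposition of the cube. Each literal is constant on each cell. A literal which is true on a cell is true on its faces, so $S$ is a subcomplex.

Algorithm~\ref{alg} receives a cell outside $S$. It tries to move a variable of the first violated clause one step towards its interval. If an earlier clause is in the way, that clause is put on a list, and its variables are tried later.

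\begin{algorithm}[htp]
\begin{enumerate}[({e}-1)]
\item Given a cell $\sigma$ outside $S$, let $C_i$ be the first clause violated on $\sigma$. Start a list with $C_i$. All variables are unprocessed.
\item If all variables are processed, declare $\sigma$ \emph{critical} and exit.
\item Take the first slot of the listed clauses which holds an unprocessed variable~$v$. Call this slot the \emph{guide} of $v$, and let \emph{forward} be the direction from $\sigma_v$ to its interval. If there is no such slot, take the least unprocessed $v$, call it \emph{free}, and let forward mean rightward.
\item Let $x_v$ be $\sigma_v$ if this is a vertex, and the rear end of $\sigma_v$ otherwise. If $v$ is free and $x_v=1$, mark $v$ as processed and go to (e-2).
\item Let $e_v$ be the edge leaving $x_v$ in the forward direction. Obtain $\sigma^-$ and $\sigma^+$ from $\sigma$ by replacing $\sigma_v$ with $\{x_v\}$ and $e_v$, respectively.
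\item Check whether $x_v$ is the forward endpoint of an interval of $v$ in a clause $D$ such that $D$ is listed, or $D$ precedes $C_i$ and is violated on $\sigma^+$. If so, let $\varphi(v)$ be the slot of that interval, append $D$ to the list unless it is listed, mark $v$ as processed, and go to (e-2).
\item Otherwise \emph{stop}, and pair $\sigma^-$ with $\sigma^+$.
\end{enumerate}
\caption{\quad\it Explore a cell}\label{alg}
\end{algorithm}

When a clause is appended in (e-6), it is satisfied on $\sigma$ and violated on $\sigma^+$. Thus $\sigma=\sigma^-$, and $\varphi(v)$ is the only literal of that clause which is true on $\sigma$. Consequently, in listed clauses all literals of unprocessed variables are false on $\sigma$. This shows that the direction in (e-3) is well defined. It also shows that $\sigma_v=e_v$ whenever the clause $D$ in (e-6) was already listed. So, if $\sigma$ is critical, $\varphi$ is defined on $t$ variables, and $j$ clauses were appended, then
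\begin{equation}\label{eq:dim}
 \dim\sigma=t-j.
\end{equation}

\begin{lemma}\label{lem:morse}
For every $d\ge0$, there are at least $b_d$ critical cells of dimension $d+1$. If no critical cell has dimension $0$, then $S\ne\emptyset$. If there is no critical cell, then $S$ is contractible.
\end{lemma}

\subsection{Proof of the pairing lemma}

We use the following form of discrete Morse theory (\cite{Fo}, \cite[Ch.~11]{Ko}). Let $S$ be a subcomplex of a finite regular cell complex $\Gamma$. Take a matching on the cells outside $S$, each pair consisting of a cell and one of its facets. Suppose it is \emph{acyclic}: there is no cyclic sequence of two or more distinct pairs $(\sigma_r^-,\sigma_r^+)$ in which each $\sigma_{r+1}^-$ is a facet of $\sigma_r^+$. Then the rank of $H_d(\Gamma,S)$ is at most the number of unmatched $d$-cells outside $S$. If all cells outside $S$ are matched, then $\Gamma$ collapses to $S$.

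\begin{proof}[Proof of Lemma~\ref{lem:morse}]
As the cube is contractible, it suffices to show that the pairs form an acyclic matching. The \emph{transcript} $W(\sigma)$ consists of the index $i$, followed by two entries for each iteration. The first is the position $x_v$, measured in the forward direction. The second is $1$ if the run stops in this iteration, and $0$ otherwise. We order transcripts lexicographically.

Suppose the run on $\sigma$ stops at $v$. A literal can have different values on $\sigma^-$ and $\sigma^+$ only if it belongs to $v$ and has forward endpoint $x_v$. If there is such a literal, then its clause is not listed, and that clause is satisfied on both cells if it precedes $C_i$. Hence $C_i$ is the first violated clause on both cells, and all listed literals have the same values on both. Each earlier iteration continued because of a coordinate other than $v$ and, possibly, a clause which is now listed. So the runs on $\sigma^-$ and $\sigma^+$ coincide. We therefore have a matching, and $W(\sigma^-)=W(\sigma^+)$.

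Next, let $\tau$ be a face of $\sigma$, both outside $S$. We claim that $W(\tau)\ge W(\sigma)$. The first violated clause of $\tau$ is not earlier than that of $\sigma$. Suppose they are equal, and that the two runs have the same list and the same processed variables before some iteration. Then they select the same $v$ and the same guide, if any. The directions agree, because $\tau_v$ lies in the closure of $\sigma_v$ and both avoid the interval of the guide. The position for $\tau$ is equal to or ahead of that for $\sigma$. If the positions are equal and $\sigma$ stops, then $\tau$ stops, since $\tau^+$ is a face of $\sigma^+$. If they are equal and both runs continue, the lists remain equal, since an endpoint determines its slot. This proves the claim.

Along a cyclic sequence of pairs, $W$ is thus constant. By the last paragraph, all the runs then stop at the same $v$, with the same $x_v$ and $e_v$. The only facet of $\sigma_r^+$ with $v$-factor $\{x_v\}$ is $\sigma_r^-$. So $\sigma_{r+1}^-=\sigma_r^-$, a contradiction.
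\end{proof}

\section{Facts about random intervals}\label{sec:int}

Let $p(x):=2x(1-x)$ and $q(x):=1-p(x)=x^2+(1-x)^2$. A random interval contains $x$ with probability $p(x)$, and lies to the right of $x$ with probability $(1-x)^2$. Its right endpoint has density $2x$. As in~\cite{BT}, let $\bar x(I)$ be the point of $I$ closest to $1/2$. Away from $1/2$, it has density $2\min(x,1-x)$.

\begin{lemma}\label{lem:int}\mbox{}
\begin{enumerate}[(a)]
\item A random interval misses both $x$ and $x'$ with probability $\frac12(q(x)+q(x'))-\rho(x,x')$, where $\rho(x,x'):=|x-x'|(1-|x-x'|)$.
\item The union of any number of independent random intervals is disconnected with probability at most $1/3$. For two intervals, equality holds.
\item $G(y):=\int_0^1\frac{p(x)}{q(x)}e^{-yp(x)}\,dx$ satisfies $y^2G(y)\to1$ as $y\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The interval contains exactly one of the two points if, and only if, exactly one of its endpoints lies between them. This has probability $2\rho(x,x')$.

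(b) Justicz, Scheinerman and Winkler~\cite{JSW} prove that, among any number $r\ge2$ of independent random intervals, some interval meets all others with probability exactly $2/3$.

(c) By Laplace's method, each end of $[0,1]$ contributes asymptotically $\int_0^\infty2xe^{-2yx}\,dx=1/(2y^2)$.
\end{proof}

\section{Split sets and 3-iSAT}\label{sec:split}

A run of Algorithm~\ref{alg} has a \emph{pause} whenever it reaches (e-2) with all variables of the listed clauses processed. The run on a critical cell ends in a pause. We call a non-empty set of clauses \emph{split} if, for every variable occurring in it, the intervals of that variable in these clauses have a disconnected union.

At the first pause, the listed clauses form a split set. Indeed, no variable has been free so far. For each processed $v$, the edge $e_v$ misses all listed intervals of $v$, and it separates the interval in $\varphi(v)$ from that of the guide.

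Suppose $m\le cn$ and write $\tau=t/n$. A split set with $J$ clauses and $t$ variables has $t\le kJ/2$. By Lemma~\ref{lem:int}(b), the expected number of such sets is at most
\begin{equation}\label{eq:split}
 \binom mJ\binom nt\tau^{kJ}3^{-t}
 \le\Bigl(\frac{ecn}J\Bigr)^J\tau^{kJ/2}\Bigl(\frac e3\Bigr)^t
 \le\bigl(2ck\,\tau^{k/2-1}\bigr)^J.
\end{equation}

\begin{lemma}\label{lem:split}
Let $\eta:=1/(50\theta)$. In the setting of Theorem~\ref{thm:upper}, whp every split set has more than $n/2$ variables and more than $2\eta n/\sqrt k$ clauses.
\end{lemma}
\begin{proof}
Take $c=e^{\theta\sqrt k}$. For $\tau\le1/2$ and large $k$, we have
\[
 2ck\,\tau^{k/2-1}\le\tau/k^3\le\min(1,J/n)/k^2 .
\]
These terms of~\eqref{eq:split} therefore sum to at most $\sum_{J\ge1}kJ\cdot(J/n)k^{-2J}=O(1/n)$. For $\tau>1/2$ and $J\le2\eta n/\sqrt k$, the middle expression in~\eqref{eq:split} is at most $e^{(0.04+o(1))n}(e/3)^{n/2}$. This is exponentially small, as $\frac12\log(3/e)>0.049$.
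\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
By Lemma~\ref{lem:morse}, it suffices to exclude split sets for $m=\lfloor cn\rfloor$, $c=2.45$. The bound~\eqref{eq:split} is $\bigl(O(\sqrt{J/n})\bigr)^J$. So, for some $\gamma>0$, whp no split set has fewer than $\gamma n$ clauses.

Call every literal \emph{$0$-opposed}. Call it \emph{$(r+1)$-opposed} if another slot holds the same variable with a disjoint interval, and the two other literals in the clause of that slot are $r$-opposed. The literals of a split set are $r$-opposed for all $r$.

As $n\to\infty$, the neighborhood of a slot converges to a tree in which each variable lies in a Poisson$(3c)$ number of further clauses. Let $u_r$ be the limiting probability of being $r$-opposed, and let $\Delta(I)$ be the probability that a random interval misses $I$. By Jensen's inequality and Lemma~\ref{lem:int}(b),
\[
 u_{r+1}=1-\Exp e^{-3cu_r^2\Delta(I)}\le1-e^{-cu_r^2}.
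\]
The minimum of $-u^{-2}\log(1-u)$ on $(0,1)$ is $2.455\ldots>c$, so $u_r\to0$. By Markov's inequality, whp fewer than $\gamma n$ clauses belong to split sets. Hence whp there is no split set.
\end{proof}

\section{The number of critical cells}\label{sec:crit}

The \emph{record} of a run at a pause consists of the index $i$, the set $V$ of processed variables, the set $R\subseteq V$ of free variables, the set $R_1:=\{v\in R\mid x_v=1\}$, the set of appended clauses, the map $\varphi$ on $V\setminus R_1$, and the forward directions. Given the formula, a critical cell is determined by its last record.

Let $a(t,j)$ be the number of maps from a $t$-set to $\{0,\dots,j\}$ whose image contains $1,\dots,j$. Its exponential generating function in $t$ is $e^z(e^z-1)^j$. So, for every $z>0$,
\begin{equation}\label{eq:a}
 a(t,j)\le(j+1)^t\qquad\text{and}\qquad a(t,j)\le t!\,e^z(e^z-1)^jz^{-t}.
\end{equation}

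\begin{lemma}\label{lem:records}
Fix $i,V,R,R_1$ and $j$, and let $t:=|V\setminus R_1|$. If $y>0$ and $\lambda:=(y+1)|V|/k\le j$, then the expected number of records with these data and $j$ appended clauses is at most
\[
 a(t,j)\Bigl(\frac kn\Bigr)^t\Bigl(\frac{em}j\Bigr)^{\lambda}\Bigl(\frac{|V|}n\Bigr)^{y|V|}G(y)^{|V\setminus R|}.
\]
\end{lemma}
\begin{proof}
There are $\binom{i-1}j$ choices for the appended clauses and at most $a(t,j)k^t$ for $\varphi$. Fix these and the directions. The slot $\varphi(v)$ must hold $v$, which has probability $1/n$. Its forward endpoint $x_v$ has density $2x_v$ or $2(1-x_v)$, according to the direction. Condition on these slots, and put $x_v=1$ on $R_1$.

Call a literal \emph{dead} if its variable $v$ is in $V$ and its interval misses $x_v$. A random literal is dead with probability
\[
 Q:=\frac1n\sum_{v\in V}q(x_v).
\]
A literal of $v\in V$ other than $\varphi(v)$ has the same value at $x_v$ as on $\sigma_v$. So the following conditions are necessary for a record.
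\begin{enumerate}[(i)]
\item The $k(j+1)-t$ remaining slots of the listed clauses are dead.
\item For $v\in V\setminus R$, the interval of the guide of $v$ lies ahead of $x_v$.
\item No unlisted clause preceding $C_i$ consists of dead literals only.
\end{enumerate}

Expose the variables in the listed clauses, but not their intervals. Together with $\varphi$ and $R_1$, they determine the order of the run, and hence the guides. The guide of $v$ must differ from $\varphi(v)$. Thus (ii) replaces one factor $q(x_v)$ in the probability of (i) by $(1-x_v)^2$ or $x_v^2$, according to the direction. Averaging over the exposed variables and summing over directions, we get at most $Q^{k(j+1)-t}$ times the density
\[
 \frac{2x_v(1-x_v)^2+2(1-x_v)x_v^2}{q(x_v)}=\frac{p(x_v)}{q(x_v)}
\]
for each $v\in V\setminus R$, and times $2x_v$ for each $v\in R\setminus R_1$.

Condition (iii) is independent of this and has probability $(1-Q^k)^{i-1-j}$. The quantity $\binom{i-1}jQ^{kj}(1-Q^k)^{i-1-j}$ is a binomial probability. It is therefore at most
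\[
 \min\{1,(emQ^k/j)^j\}\le(emQ^k/j)^\lambda .
\]
The powers of $Q$ that are left satisfy
\[
 Q^{k-t+k\lambda}\le Q^{y|V|}\le\Bigl(\frac{|V|}n\Bigr)^{y|V|}\prod_{v\in V}e^{-yp(x_v)}.
\]
The integral now factorizes. Each $v\in V\setminus R$ gives $G(y)$, and each $v\in R$ gives at most~$1$.
\end{proof}

\begin{lemma}\label{lem:large}
In the setting of Theorem~\ref{thm:upper}, whp every first pause has $|V|>(1-k^{-1/4})n$ and $j>k^{-1/4}n$.
\end{lemma}
\begin{proof}
Here $R=\emptyset$ and $t=|V|$. By Lemma~\ref{lem:split}, we need only count records with $t>n/2$ and $j\ge\eta n/\sqrt k$. Lemma~\ref{lem:records} applies with $y=\eta\sqrt k/2$. We have $kG(y)=O(1)$ and $(em/j)^\lambda\le e^{O(n)}$. Summing over $i$ and $V$, the expected number of records with given $t$ and $j$ is at most
\[
 e^{O(n)}\Bigl(\frac{j+1}n\Bigr)^t\Bigl(\frac tn\Bigr)^{\eta\sqrt k\,t/2}.
\]
If $j\le k^{-1/4}n$ or $t\le(1-k^{-1/4})n$, this is at most $e^{-n}$ for large $k$.
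\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $-1\le d<n$, let $N_d$ count the critical cells of dimension $d+1$ whose last record has $|R|\le k^{-1/4}n$ and $j\ge k^{-1/4}n$. By Lemma~\ref{lem:large}, whp there are no other critical cells.

Apply Lemma~\ref{lem:records} with $|V|=n$ and $y=2\sqrt k/\theta$. There are $e^{o(n)}$ choices of $i$, $R$ and $R_1$, and $t=n-o(n)$. Moreover,
\[
 (em/j)^\lambda\le e^{2n+o(n)},\qquad k^tG(y)^{n-|R|}=(\theta^2/4)^ne^{o(n)}.
\]
By~\eqref{eq:dim} we have $j=t-d-1$. Since $t!/n^t\le e^{-n+o(n)}$, the second bound in~\eqref{eq:a} gives, for each fixed $z>0$ and uniformly in $d$,
\begin{equation}\label{eq:Nd}
 \Exp N_d\le\Bigl(\frac{e\theta^2}4\cdot\frac{(e^z-1)^{1-d/n}}z\Bigr)^ne^{o(n)}.
\end{equation}
For $z=\log2$, the right side is $(\theta/\kappa_*)^{2n}e^{o(n)}$ for all $d$. With Lemma~\ref{lem:morse}, this proves~(b). Taking $d\in\{-1,0\}$ and $z$ small proves~(c).

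For (a), the first bound in~\eqref{eq:a} gives $\Exp N_d\le e^{O(n)}(1-d/n)^{n/2}$ for $d\ge0$. This is at most $e^{-n}$ for $d\ge\beta_0n$, with a suitable $\beta_0<1$. On $[0,\beta_0]$, the function $\log\kappa$ is a finite-valued supremum of affine functions, hence continuous. By compactness, finitely many values of $z$ approximate it uniformly. So~\eqref{eq:Nd} yields $\Exp N_d\le(\theta/\kappa(d/n))^{2n}e^{\eps n/2}$ for $0\le d\le\beta_0n$ and large $k$. Markov's inequality and Lemma~\ref{lem:morse} finish the proof.
\end{proof}

\section{Homology classes near the corners}\label{sec:cycles}

From now on we are in the setting of Theorem~\ref{thm:lower}, and $j:=n-d$. We may assume that $5\eps<2\log(\theta/\kappa(\beta))$, and it suffices to prove the theorem with $5\eps$ in place of $\eps$. We will choose large constants $A$ and $L$, then a small constant $0<\delta<A^{-2}$, and finally $k_0$ and $K$.

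Let $X$ be the set of $x\in[0,1]$ with $1/A\le\sqrt k\min(x,1-x)\le A$. For $x\in X$ with $x<1/2$, put
\[
 x^-:=\sqrt{x^2-\delta/k},\qquad x^+:=x+\frac{\delta}{2kx}.
\]
Both points lie in $(0,1/2)$, at distance at least $\delta/(2A\sqrt k)$ from $x$. When we discuss a single point $x\in X^n$, we reflect the coordinates with $x_v>1/2$, so that all $x_v<1/2$.

A literal with variable $v$ and interval $I$ is \emph{firmly true} at $x$ if $I\supseteq[x_v,x_v^+]$. It is \emph{firmly false} if $I\cap[x_v^-,x_v]=\emptyset$. For a random interval these events have probabilities exactly $p(x_v)-\delta/k$ and $q(x_v)-\delta/k$, which is the reason for the choice of $x^\pm$.

A \emph{plan} is an injective map $\varphi$ from the variables to the slots whose image meets exactly $j$ clauses, each in at most $L$ slots. These clauses are \emph{tight}, and the variables sent to one clause form a \emph{block}. Fix a set $\cX\subseteq X^n$, to be specified in Lemma~\ref{lem:window}. A plan is \emph{realized} if the following hold.
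\begin{enumerate}[({p}1)]
\item Each slot $\varphi(v)$ holds $v$ with some interval $I_v$, and $x:=(\bar x(I_v))_v$ lies in $\cX$.
\item All other literals of the tight clauses are firmly false at $x$.
\item Every other clause has a literal which is firmly true at $x$.
\end{enumerate}
A non-tight clause \emph{supports} $v$ if it consists of a firmly true literal of $v$ with left endpoint greater than $x_v^-$, and $k-1$ firmly false literals. A \emph{key} of $u$ is a literal of $u$ whose interval $[a,b]$ satisfies $x_u<a<x_u^+\le b$. Keys are firmly false. Draw an arc $u\to v$ if the clause of $\varphi(v)$ contains a key of $u$. A realized plan is \emph{locked} if every variable is supported and this digraph is strongly connected.

\begin{lemma}\label{lem:cycles}
The number of locked plans is at most the rank of $H_d(S)$, and hence at most $b_d+1$.
\end{lemma}
\begin{proof}
To each locked plan we attach a linear form on $H_d(S)$ and a class on which the form does not vanish. Coefficients are rational.

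\emph{The linear form.} Let $\pi(z)$ be the class of $z-x$ modulo the vectors which are constant on each block. This defines a map $\pi\colon\RR^n\to\RR^d$. Let
\[
 Y:=\{z\in S\mid\pi(z)=0,\ x^-\le z\le x\}.
\]
This set is compact and contains $x$. We claim that it is open in $S\cap\pi^{-1}(0)$. All firmly false literals are false in a neighborhood of the box $[x^-,x]$. So, at a solution $z$ in that neighborhood, the supporting clauses force $z_v>x_v^-$ for all $v$. The tight clauses force $z_v\le x_v$ for some $v$ in each block. If $\pi(z)=0$, the latter inequality holds for all $v$, which proves the claim.

Thus $Y$ has an open neighborhood $N$ in $S$ with $N\cap\pi^{-1}(0)=Y$. Excision and $\pi$ define
\[
 \xi_\varphi\colon H_d(S)\to H_d(S,S\setminus Y)\cong H_d(N,N\setminus Y)\to H_d(\RR^d,\RR^d\setminus\{0\})\cong\mathbb Q .
\]
This form vanishes on every cycle which avoids $Y$.

\emph{The class.} Let $T$ be the set of points $z$ in the box $[x,x^+]$ such that each tight clause has a key which is true at $z$, or a variable $v$ in its block with $z_v=x_v$. By (p1) and (p3), $T\subseteq S$. Clearly $T\cap Y=\{x\}$.

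We show that $T\setminus\{x\}$ is contractible. Use the coordinates $y_v:=(z_v-x_v)/(x_v^+-x_v)\in[0,1]$. A true key stays true when coordinates increase, and there is an $h<1$ such that all keys of each $u$ are true when $y_u\ge h$. First move $y\ne0$ along a segment to $y/\|y\|_\infty$. Zero coordinates stay zero, so the segment lies in $T\setminus\{x\}$. Next, take a continuous $g\colon[0,1]\to[0,1]$ with $g=0$ on $[0,h]$ and $g(1)=1$, and put
\[
 \Psi(y)_v:=\max\bigl\{y_v,\ \max_{u\to v}g(y_u)\bigr\}.
\]
The segment from $y$ to $\Psi(y)$ lies in $T\setminus\{x\}$, because a block moves only if its clause already has a true key. If some coordinate of $y$ equals $1$, then strong connectivity gives $\Psi^n(y)=(1,\dots,1)$. Concatenating these homotopies contracts $T\setminus\{x\}$.

It follows that $H_d(T)\to H_d(T,T\setminus\{x\})$ is onto. Near $x$ all keys are false, so $T$ agrees there with the product over the blocks $B$ of the sets $\{y\in[0,\infty)^B\mid\min y=0\}$. The map $\pi$ sends this product homeomorphically onto $\RR^d$. Hence $T$ carries a class $\zeta_\varphi$ with $\xi_\varphi(\zeta_\varphi)\ne0$.

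\emph{Independence.} Let $\varphi\ne\varphi'$ be locked plans. Their points $x$ and $x'$ differ, since an endpoint determines its slot. If $\xi_{\varphi'}(\zeta_\varphi)\ne0$, then the set $T$ of $\varphi$ meets the set $Y$ of $\varphi'$. In that case each $x_v$ is on the same side of $1/2$ as $x'_v$ and at least as far from it. Order the plans by $\sum_v|x_v-1/2|$. The matrix $(\xi_{\varphi'}(\zeta_\varphi))$ is then triangular with non-zero diagonal.
\end{proof}

\section{The number of locked plans}\label{sec:plans}

\subsection{The first moment}

Let $\nu$ be the measure on $X$ with density $2\min(x,1-x)$, and let $Q(x):=\frac1n\sum_vq(x_v)$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:window}
For large $A$ and then large $k$, there is a number $P$ such that the set $\cX:=\{x\in X^n\mid P\le\sum_vp(x_v)\le P+1/k\}$ has the following properties.
\begin{enumerate}[(a)]
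\item $Q(x)^k=(1+o(1))j/m$ on $\cX$.
\item $\nu^n(\cX)\ge(e^2\theta^2/4k)^ne^{-\eps n}$.
\item If any $r$ coordinates are fixed, the resulting section of $\cX$ has $\nu^{n-r}$-measure at most $n^{2r}\nu^n(\cX)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:number}
For large $L$ and then large $k$, there are at least $\binom mj\bigl(4kn/(e^2\kappa(\beta)^2)\bigr)^ne^{-\eps n}$ plans.
\end{lemma}

Every plan is realized with the same probability
\[
 w:=n^{-n}\int_{\cX}\omega\,d\nu^n,\qquad\text{where}\quad
 \omega:=\Bigl(Q-\frac\delta k\Bigr)^{kj-n}\Bigl(1-\Bigl(Q+\frac\delta k\Bigr)^k\Bigr)^{m-j}.
\]
On $\cX$ we have $(Q\pm\delta/k)^k=e^{\pm\delta+o(1)}j/m$, and $Q$ varies by at most $1/(nk)$. So $\omega$ varies by at most a constant factor. Since $\binom mj=(em/j)^je^{o(n)}$, we also have $\binom mj\omega\ge e^{-O(\delta n)-o(n)}$. For small $\delta$, the number $Z$ of realized plans therefore satisfies
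\begin{equation}\label{eq:EZ}
 \Exp Z\ge(\theta/\kappa(\beta))^{2n}e^{-3\eps n}\ge e^{2\eps n}.
\end{equation}

\begin{lemma}\label{lem:locked}
Conditioned on being realized, a plan is locked with probability at least $e^{-o(n)}$. If $k\ge K\log^2n$ and $K$ is large, this probability tends to $1$.
\end{lemma}
\begin{proof}
Condition also on $x$. The non-tight clauses and the remaining slots of the tight clauses are then independent. Before conditioning on (p3), a non-tight clause supports a given $v$ with probability
\[
 \frac kn\cdot2(x_v-x_v^-)(1-x_v^+)\Bigl(Q-\frac\delta k\Bigr)^{k-1}.
\]
Before conditioning on (p2), a slot holds a key of $v$ with probability $\frac2n(x_v^+-x_v)(1-x_v^+)$. The conditioning only increases both numbers. They are thus at least $\Lambda/(m-j)$ and $\Lambda/(kn)$, respectively, where $\Lambda$ is a positive constant multiple of $\sqrt k$.

Suppose $k\ge K\log^2n$. Some variable is unsupported with probability at most $ne^{-\Lambda}$. If the digraph is not strongly connected, some proper non-empty set $U$ of variables has no outgoing arc. Then at least $(n-|U|)/L$ specified clauses, each with at least $k/2$ remaining slots, contain no key of a variable in $U$. With $u:=\min(|U|,n-|U|)$, this has probability at most $e^{-\Lambda u/4L}$. The sum over $U$ is at most $2\sum_{u\ge1}(ne^{-\Lambda/4L})^u$. Both bounds tend to $0$ if $K$ is large.

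For general $k$ we use a coupon bound. Consider $M$ independent trials, each hitting at most one of $n$ targets, and each target with probability at least $\Lambda'/M$. Comparison with a Poisson$(M/2)$ number of trials shows that all targets are hit with probability at least $(1-e^{-\Lambda'/2})^n-e^{-M/10}$. This is $e^{-o(n)}$ if $\Lambda'\to\infty$ and $M/n\to\infty$. In particular, all variables are supported with probability $e^{-o(n)}$.

Divide the remaining slots of each tight clause into two groups of at least $k/3$. By the coupon bound, the first groups contain a key of every variable with probability $e^{-o(n)}$. Then every variable has arcs to all members of some block.

With the second groups we build a tour of the blocks. Expose the second group of the current block's clause, and move to an unvisited block one of whose variables has a key there. With $r$ blocks unvisited, this is possible with probability at least $1-e^{-\Lambda r/3n}$. The final return to the first block is possible with probability at least $1/n$. So the tour exists with probability at least
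\[
 \frac1n\prod_{r\ge1}\bigl(1-e^{-\Lambda r/3n}\bigr)\ge\frac1n\exp\Bigl(\frac{3n}\Lambda\int_0^\infty\log(1-e^{-s})\,ds\Bigr)=e^{-o(n)}.
\]
The three events are independent, and together they imply that the plan is locked.
\end{proof}

\subsection{The second moment}

\begin{lemma}\label{lem:second}
If $\delta$ is small, $K$ is large and $k\ge K\log^2n$, then $\Exp Z^2=(1+o(1))(\Exp Z)^2$.
\end{lemma}
\begin{proof}
Call two realized plans $\varphi,\varphi'$ \emph{near} if their points satisfy $\sum_v\rho(x_v,x'_v)\le\delta n/\sqrt k$, and \emph{far} otherwise. Here the coordinates are not reflected. We fix $\varphi$ and sum over $\varphi'$. We may ignore plans with $\varphi'(u)=\varphi(v)$ for some $u\ne v$, as they cannot be realized together with $\varphi$.

\emph{Near pairs.} Let $U:=\{v\mid\varphi'(v)\ne\varphi(v)\}$, and let $r\le|U|$ clauses be tight for $\varphi'$ only. Condition on the slots in the images of $\varphi$ and $\varphi'$. In the $r$ new clauses we keep condition (p2) for $\varphi'$. In all other unexposed slots we keep only the conditions for $\varphi$. The conditions kept have probability at most $\omega(x)\,C^{|U|}(j/m)^r$, for an absolute constant $C$.

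Choose the slots $\varphi'(v)$, $v\in U$, one at a time. There are at most $2nk$ choices in clauses already in use, and at most $mk$ others, which carry the weight $j/m$. So, for given $U$, the sum of $(j/m)^r$ over $\varphi'$ is at most $(3nk)^{|U|}$. Each new slot holds the right variable with probability $1/n$. The indicator of being near is at most $\exp\bigl(\sqrt\delta\,n-\sqrt{k/\delta}\sum_v\rho(x_v,x'_v)\bigr)$. Summing over $U$, the near pairs containing $\varphi$ contribute at most
\[
 w\,e^{\sqrt\delta\,n}\Bigl(1+3Ck\sup_{x\in X}\int_Xe^{-\sqrt{k/\delta}\,\rho(x,x')}\,d\nu(x')\Bigr)^n.
\]
The measure $k\nu$ has density at most $2A\sqrt k$ and mass at most $2A^2$. We have $\rho(x,x')\ge|x-x'|/2$ for points on the same side of $1/2$, and $\rho(x,x')\ge1/(A\sqrt k)$ for points on opposite sides. So the bracket is $1+O(\sqrt\delta)$, with a constant depending only on $A$. For small $\delta$, all near pairs together contribute at most $e^{\eps n}\Exp Z$. By~\eqref{eq:EZ}, this is $o((\Exp Z)^2)$.

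\emph{Far pairs.} Suppose exactly $s$ clauses are tight for both plans, and condition again on the slots in the two images. By Lemmas \ref{lem:int}(a) and~\ref{lem:window}(a), a random literal is firmly true at neither $x$ nor $x'$ with probability at most
\[
 \frac{Q(x)+Q(x')}2-\frac\delta{\sqrt k}+\frac{2\delta}k\le Q_2:=\Bigl(\frac jm\Bigr)^{1/k}-\frac{\delta}{2\sqrt k}.
\]
Note that $Q_2\ge1/2$ and $Q_2^k\le(j/m)e^{-\delta\sqrt k/2}$. We compare the probability that (p2) and (p3) hold for both plans with $\omega(x)\omega(x')$, clause by clause.
\begin{itemize}
\item A clause tight for neither plan gives a ratio of at most $1+2Q_2^k$, by inclusion and exclusion.
\item A clause tight for exactly one plan gives a ratio of at most $1+O(j/m)$, as we may drop (p3) for the other plan.
\item A clause tight for both has probability at most $Q_2^{k-2L}$, and so gives a ratio of $O(m/j)e^{-\delta\sqrt k/2}$.
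\end{itemize}
For large $K$, both $ne^{-\delta\sqrt k/2}$ and $n^2/m$ tend to $0$. The ratios of the first two kinds thus have product at most $1+o(1)$.

At most $Ls$ variables have $\varphi(v)=\varphi'(v)$. Each of them saves a factor $1/n$ and fixes the coordinate $x'_v=x_v$. By Lemma~\ref{lem:window}(c), and because $\omega$ is constant up to a bounded factor, they change the integral over $x,x'$ by a factor of at most $(O(n^{3L}))^s$. Hence both plans are realized and far with probability at most
\[
 (1+o(1))\,w^2\Bigl(O(n^{3L})\,\frac mj\,e^{-\delta\sqrt k/2}\Bigr)^s.
\]
The tight clauses of a uniformly random plan form a uniformly random $j$-set. So the proportion of plans $\varphi'$ with a given $s$ is at most $(j^2/m)^s$. All far pairs together contribute at most
\[
 (1+o(1))(\Exp Z)^2\sum_{s\ge0}\Bigl(O(n^{3L+1})\,e^{-\delta\sqrt k/2}\Bigr)^s,
\]
and the sum tends to $1$ if $K$ is large.
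\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:locked}, the expected number of locked plans is at least $e^{-o(n)}\Exp Z$. Part~(a) follows from~\eqref{eq:EZ} and Lemma~\ref{lem:cycles}.

For (b), Lemma~\ref{lem:second} and Chebyshev's inequality give $Z\ge\frac34\Exp Z$ whp. By Lemma~\ref{lem:locked} and Markov's inequality, whp at most $\frac14\Exp Z$ realized plans are not locked. Thus whp $b_d+1\ge\frac12\Exp Z$, and~\eqref{eq:EZ} completes the proof.
\end{proof}

\section{Conclusions and outlook}

For $\log^2n\ll k\le\sqrt n$ and $m/n=e^{\theta\sqrt k}$, we have determined the exponential order of the Betti numbers of random $k$-iSAT. The classes which realize it lie near the corners of the cube, far from the values preferred by the algorithm of~\cite{BT}. Three questions remain open.

Firstly, does Theorem~\ref{thm:lower}(b) hold for fixed large $k$? Our construction cannot show this as it stands. For fixed $k$, a small but linear number of clauses have all their intervals near $1/2$, so some variables must be allowed to leave the corners.

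Secondly, neither contractibility nor connectivity is a monotone property, and our lower bounds are proved for fixed $\theta$. What are the Betti numbers at larger densities, up to the point where $S$ becomes empty?

Thirdly, at which density does the solution set of random 3-iSAT cease to be contractible? The value $2.45$ comes from an application of Jensen's inequality, and we do not expect it to be optimal.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:window}}

Let $u(x):=\sqrt k\,p(x)$ and $\mu:=\sqrt k\,(1-(j/m)^{1/k})=\theta+o(1)$. As $k\to\infty$, the image of $k\nu$ under $u$ has bounded support and converges weakly to the measure $u\,du$ on $[2/A,2A]$.

The function $y\mapsto e^{y\theta}\int_{2/A}^{2A}ue^{-yu}\,du$ is strictly log-convex. As $A\to\infty$ it tends to $e^{y\theta}/y^2$ for $y>0$. So its minimizer $y_A$ tends to $2/\theta$, and its minimum tends to $e^2\theta^2/4$. Fix $A$ such that $y_A>0$ and the minimum exceeds $e^{-\eps/2}e^2\theta^2/4$.

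Put $\Phi(y):=k\int e^{-yu}\,d\nu$, and let $y$ minimize $e^{y\mu}\Phi(y)$. Then $y=y_A+o(1)$, and $u$ has mean $\mu$ under the probability measure $ke^{-yu}\,d\nu/\Phi(y)$. Draw $n$ independent points from this measure. By Chebyshev's inequality, $\sum_vu(x_v)$ is within $O(\sqrt n)$ of $n\mu$ with probability at least $1/2$. So some interval of length $1/\sqrt k$ in this range has probability $\Omega((nk)^{-1/2})$. Let $\sqrt k\,P$ be its left end.

On $\cX$ we now have $Q=(j/m)^{1/k}+O((nk)^{-1/2})$, which gives (a), since $k\le\sqrt n$. Undoing the change of measure gives
\[
 \nu^n(\cX)\ge\Omega\bigl((nk)^{-1/2}\bigr)\,(\Phi(y)/k)^n\,e^{y\sqrt kP},
\]
which proves (b). On a section with $r\ge1$ fixed coordinates, the other coordinates satisfy $\sum u(x_v)\le\sqrt kP+1$. The section therefore has measure $O(1)(\Phi(y)/k)^{n-r}e^{y\sqrt kP}$. The ratio of this to $\nu^n(\cX)$ is at most $O(\sqrt{nk})\,(O(k))^r\le n^{2r}$, which proves (c). \qed

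\subsection{Proof of Lemma~\ref{lem:number}}

Let $f_L(z):=\sum_{r=1}^Lz^r/r!$. Choose the tight clauses, then their blocks, and then the slots. This gives at least
\[
 \binom mj\,n!\,\bigl([z^n]f_L(z)^j\bigr)\,(k-L)^n
\]
plans, and $n!\,(k-L)^n=(kn/e)^ne^{o(n)}$. It remains to show that the coefficient is at least $(4/(e\kappa(\beta)^2))^ne^{-\eps n/2}$.

If $\beta=0$, then $j=n$, and the coefficient is $1=4/(e\kappa(0)^2)$. Let $\beta>0$ and $L>1/(1-\beta)$. Choose $z$ such that the distribution on $\{1,\dots,L\}$ with weights $z^r/r!$ has mean $n/j$. The local central limit theorem for a sum of $j$ such variables gives
\[
 [z^n]f_L(z)^j=e^{o(n)}\Bigl(\inf_{z>0}f_L(z)^{1-\beta}/z\Bigr)^n.
\]
The functions $f_L(z)^{1-\beta}/z$ increase with $L$ and tend to infinity at both ends of $(0,\infty)$. They converge locally uniformly to $(e^z-1)^{1-\beta}/z$. Hence their infima converge to the infimum of the limit, which is $4/(e\kappa(\beta)^2)$ by~\eqref{eq:kappa}. \qed

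\end{document}
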